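# Tight Bounds for Teaching Triangulations to a Nearest-Neighbor Classifier

Claude

*Autonomous unpublished manuscript*

*Abstract—* **We determine how many well-chosen examples the nearest-neighbor algorithm needs in order to learn a planar triangulation exactly. Let the triangulation have $n$ edges, and let $\Lambda$ be its total edge length divided by its minimum altitude. Salzberg, Delcher, Heath, and Kasif gave the bound $2\Lambda+n$, and Bishop later gave the bound $O(n^{5/2})$. We prove that $O(n^{1/3}(\Lambda\log\Lambda)^{2/3})$ examples suffice. We also prove that this bound, including its logarithmic factor, is optimal throughout the range $n^{1+\epsilon}\le\Lambda\le n^{5/2}/\log n$. At the top of this range the answer is $\Theta(n^2)$, and beyond it the same construction uses $O(n^2\log\Lambda)$ examples. The upper and lower bounds also hold for the size of a nonobtuse refinement.**

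*Keywords—* **nearest-neighbor, helpful teacher, Voronoi cover, nonobtuse triangulation.**

## I. Introduction

A nearest-neighbor (NN) classifier divides the plane along the Voronoi diagram of its stored examples. A teacher who wants it to learn a polygonal concept exactly must therefore find examples whose Voronoi diagram contains the concept boundary. Salzberg et al. [1] introduced this best-case model. Their general planar result [1, Theorem 3] is that $2L/h+n$ examples suffice for a triangulation with $n$ edges, total edge length $L$, and minimum altitude $h$. Their teacher puts pairs of examples along every edge at spacing $h$.

An informal illustration shows why one can hope to do better. Take a stack of long parallel edges at distance $h$ from one another, and space the examples $\lambda h$ apart, where $\lambda$ is large. Examples on neighboring edges must then be almost aligned, but a misalignment of about $h/\lambda$ does no harm. An example forced by some vertex must be copied from edge to edge, and after about $\lambda^2$ edges the copies can have drifted into the regular pattern. This suggests a cost of $L/(\lambda h)+n\lambda^2$, whose minimum is about $n^{1/3}(L/h)^{2/3}$. A general triangulation, however, has no regular pattern to drift into. Its edges converge, the proper spacing varies from place to place, and a chain of copies may wind through the same triangles indefinitely.

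We consider the following questions:

- Can the exponent $2/3$ be achieved for every triangulation?
- Can any teacher do better?
- Does the convergence of edges at a vertex add to the cost?

We show that the exponent is always achievable (Theorem 1) and cannot be lowered (Theorem 2). Converging edges contribute a factor of exactly $\log^{2/3}(L/h)$ in the worst case.

## II. The best-case model

Throughout, $\mathcal T$ is an edge-to-edge triangulation of a convex polygon. Its *faces* are the open triangles and the exterior, and each face has its own label. A finite set of labelled examples *teaches* $\mathcal T$ if, for every point of every face, all nearest examples carry the label of that face. We write $N(\mathcal T)$ for the least size of such a set. After relabelling, the same examples teach any concept whose classes are unions of faces.

Nonconvex boundaries are allowed in [1], but the argument there also needs $h$ to control the distance between edges that face each other across the exterior. We make this requirement explicit. For a nonconvex region, the rest of the convex hull is to be triangulated and counted as well.

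Let $\ell_e$ be the length of the edge $e$, and note that $\ell_e\ge h$. With logarithms to base 2, put
$$\Lambda=\frac Lh,\qquad \Phi=\sum_e\frac{\ell_e}{h}\log\frac{2\ell_e}{h},\qquad\text{so that}\qquad n\le\Lambda\le\Phi\le\Lambda\log2\Lambda .$$
We write $a_+=\max(a,0)$. Implied constants are absolute unless an $\epsilon$ is mentioned.

## III. Related work

Heath and Kasif [3] proved that finding a smallest Voronoi diagram containing a given tessellation is NP-hard. Aloupis et al. [4] construct such diagrams by guarding each edge with pairs of points. As in [1], their bound for an edge is proportional to its length divided by a clearance.

Bounds in terms of $n$ alone have come from mesh generation. Edelsbrunner and Tan [5] gave a cubic bound for conforming Delaunay triangulations. Mitchell [6] and Tan [7] removed large angles by propagating new vertices along paths through a triangulation. The work closest to ours is that of Bishop [2]. Building on Bern, Mitchell, and Ruppert [8], he proved that every planar straight-line graph has a nonobtuse triangulation of size $O(n^{5/2})$, and deduced that $O(n^{5/2})$ examples suffice in the model of [1]. Thus the best earlier bound known to us is $O(\min(\Lambda,n^{5/2}))$.

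Three of our tools come from [2]: propagation across the corners cut off by inscribed circles, slight bending of the resulting paths, and the closing of spirals into loops. What we add is a system of short paths, chosen separately at every scale, into which any other path can quickly be merged, together with a sharp count of its size. Our lower bound follows the plan of the quadratic example in [1, Theorem 2], attributed there to Goodrich, in which many small features send examples through a stack of thin regions. We replace the stack by a fan and estimate how far the examples can drift.

## IV. Learning triangulations

In this section we scale $\mathcal T$ so that $h=1$. We first collect five observations and then give the teacher's strategy.

### A. From points on edges to examples

Let $P$ be a finite set of points on the edges that includes all vertices. It cuts the edges into *subedges*.

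*Observation 1:* Suppose that for every triangle $T$ and every subedge $ab\subset\partial T$, the closed disk with diameter $ab$ contains no point of $P\cap\partial T$ other than $a$ and $b$. Then $N(\mathcal T)=O(|P|+n)$.

*Proof:* For $x\in ab$, the disk about $x$ of radius $\min(|xa|,|xb|)$ lies in the disk with diameter $ab$. So the points of $P\cap\partial T$ nearest to $x$ are among $a,b$. The formula $F(x)=\operatorname{dist}(x,P\cap\partial T)$ for $x\in T$ therefore defines a single function on the polygon. It is 1-Lipschitz on each triangle, and hence on the convex polygon. Since it vanishes on $P$, we have $F(x)\le|xq|$ for all $q\in P$.

Suppose that equality holds for some $x$ interior to $ab$. Then $F(z)=|zq|$ along the segment $xq$. Take $z$ interior to this segment and in a triangle $T\supset ab$, and let $q'\in P\cap\partial T$ be nearest to $z$. Then
$$F(x)\le|xq'|\le|xz|+|zq'|=|xq|=F(x),$$
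which forces $q'=q$ and so $q\in\{a,b\}$. By compactness there is an $\varepsilon>0$, less than a third of every subedge length, such that $|xq|>\min(|xa|,|xb|)+3\varepsilon$ whenever $x\in ab$ and $q\in P\setminus\{a,b\}$.

Let $\eta$ be a third of the smallest angle of $\mathcal T$. For each subedge $ab$, place two examples at distance $\varepsilon$ from $a$, at angles $\pm\eta$ to $ab$, and do the same at $b$. (Such pairs are also used in [1].) The examples nearest to an interior point of $ab$ form one or both of these pairs. A point of $P$ also has at least two nearest examples. Thus no open Voronoi cell meets an edge, and each lies in a single face. Give its example the label of that face. ■

### B. Corners and secure points

A *corner* is a triangle together with one of its vertices, the *apex*. Its two *arms* run from the apex to the adjacent points of tangency of the inscribed circle. For a given corner, let $\theta$ be its angle, $s$ the length of its arms, and $\ell$ the length of the shorter of its two edges. Put $\kappa=2\sin(\theta/2)$. Since $\ell\sin\theta$ is an altitude,
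$$\kappa\ge1/\ell. \tag{1}$$

The inradius of every triangle is at least $1/3$, because its reciprocal is the sum of the reciprocals of the altitudes. So an acute corner has $s>1/3$. It also has $\theta/2\le\kappa\le\theta$. The *range* of an acute corner is the interval $[1/4,t]$, where $t=\min(s,\ell-1/4)$.

Let $P_0$ consist of the following points:

- all vertices;
- the points at distances $1/4$, $t$, and $s$ from the apex on both arms of every acute corner;
- for every nonacute corner with $s<1/4$, the points at distance $s$ from its apex on all edges at that apex.

A vertex has at most four nonacute corners, so $|P_0|=O(n)$. Every point of tangency ends an arm of an acute corner, so it is in $P_0$.

A point $p$ on an arm, at distance $y$ from the apex, has a *mirror point* $p'$ at distance $y$ on the other arm. We call $p$ *live* in the triangle if the corner is acute and $1/4<y<t$. Given $P\supseteq P_0$, a live point $p$ is *secure* in that triangle if $p'\in P$, or if the subedge $ab$ containing $p'$ satisfies
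$$|ap'|\cdot|p'b|\le(\kappa y)^2/2. \tag{2}$$
A point that is not live in a triangle counts as secure there. Adding points to $P$ never destroys security.

*Observation 2:* Let $P\supseteq P_0$, and let every point of $P\setminus P_0$ be at least $1/4$ from both ends of its edge. If every point of $P$ is secure in every triangle containing it, then the hypothesis of Observation 1 holds.

*Proof:* A subedge of $\partial T$ lies on an arm of some corner, say between distances $a<b$ from the apex. Its disk lies in the disk of radius $s$ about the apex, and can touch the boundary of that disk only at an end of the subedge. The other two corners lie in the corresponding disks about their own apexes, which are externally tangent to this one. So we need only consider a point $q\in P$ on the other arm of the same corner, at distance $y>0$ from the apex.

The power of $q$ with respect to the disk of the subedge is
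$$y^2-(a+b)y\cos\theta+ab=(a+b)y\kappa^2/2-(y-a)(b-y).$$
This is positive if $\theta\ge\pi/2$ or $y\notin(a,b)$. Otherwise the mirror point of $q$ is not in $P$, and since $a+b>y$ it is enough to verify (2).

The case $y\le1/4$ cannot occur, by the choice of $P_0$. For $1/4<y<t$, inequality (2) is the security of $q$. If $y\ge t$, then $[a,b]\subseteq[t,s]$, so $t=\ell-1/4$. Then $b-a\le1/4$ and $\kappa y\ge3/4$ by (1), which again gives (2). ■

### C. Paths and detours

A *step* is the directed segment from a point on an arm of an acute corner to its mirror point, where the distance $y$ from the apex lies in the range of the corner. We call $y$ the *radius* of the step. The length of the step is $\kappa y$. Its *type* is the corner together with the direction of crossing.

A *path* is a sequence of steps, each beginning where the previous one ended and lying in the other triangle at that point. The ends of the steps are its *nodes*. Its *itinerary* is its sequence of types, and its *angle* is the sum of $\theta$ over its steps. To *prolong* a path by $j$ steps is to continue it at both ends, for up to $j$ steps each, as long as the end node is live in the next triangle.

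The paths with a given itinerary are parametrized by the position $x$ of the first node, which runs over a closed interval $I$. If the length $|I|$ is positive, we call this family a *channel*. The paths at the two ends of $I$ are its *banks*, and the others are *interior*.

Path $x$ has nodes $p_0(x),p_1(x),\dots$ and radii $y_i(x)=\pm x+\text{const}$. Each $p_i$ is an isometry into an edge, which we extend affinely when needed. Steps of one type are parallel, so left-to-right order is preserved along a channel. In particular, the radii of two steps of the same type differ by an amount independent of $x$.

All radii of an interior path are strictly inside their ranges, and a live point has only one step across its triangle. This gives the following uniqueness property.

**(U)** If a path shares a step with an interior path of a channel, then it and its prolongations follow that interior path in both directions, until the interior path ends or the allotted steps run out.

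*Observation 3:*

(a) A path with two nodes on the same edge has angle at least $\pi/2$.

(b) For every $j$ there are $O(n)$ paths, each of at most $2j$ steps, that contain as subpaths the banks of all channels of at most $j$ steps.

(c) Suppose that steps $i$ and $i+m$ of a channel have the same type, and their radii differ by $d<|I|$. Then the itinerary has period $m$, and $p_{j+m}(x)=p_j(x+\delta)$ for all $j$, where $|\delta|=d$.

*Proof:* (a) A step makes the angle $\theta/2$ with the normals of both of its edges. If the total angle is below $\pi/2$, every step after a given node moves strictly away from the line of that node's edge.

(b) A bank has a step whose radius is an end of its range. There are $O(n)$ such steps. Move one of them a distance $\varepsilon$ into its range and prolong it by $j-1$ steps. Each successive node is an affine function of $\varepsilon$, so the itinerary is the same for all small $\varepsilon$. Let $\varepsilon\to0$. By (U), the limiting path contains every bank of at most $j$ steps that uses the chosen step.

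(c) We have $p_{i+m}(x)=p_i(x+\delta)$ with $|\delta|=d$. Choose $x$ so that $x$ and $x+\delta$ are both interior. Step $i+m$ of path $x$ is step $i$ of path $x+\delta$, and (U) applies. ■

Define the *width* of a path to be the unique $w>0$ with
$$\sum_i\kappa_i^2(y_i-w)_+^2=w^2 .$$
The width is at most $u$ exactly when $\sum_i\kappa_i^2(y_i-u)_+^2\le u^2$. Since the radii have slopes $\pm1$, the width $w(x)$ is a 1-Lipschitz function on a channel. Since the sum is convex in $x$, each set $\{x:w(x)\le u\}$ is an interval.

The width measures how far a path can be bent. Let $x,x'$ belong to a channel of $m$ steps, and let $w=w(x)$. The *detour* from $x$ to $x'$ is the sequence of points $p_i(x_i)$, $0\le i\le m$, where
$$x_0=x,\qquad x_i-x_{i-1}=(x'-x)\,\kappa_i^2\,(y_i(x)-w)_+^2/w^2 .$$
The $x_i$ move monotonically from $x$ to $x_m=x'$. The detour is *fenced* by $P$ if, for each $i$, both $p_i(x)$ and $p_i(x')$ lie in a closed segment of their edge whose ends belong to $P$ and are within $w/2$ of $p_i(x)$.

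*Observation 4:* If $P$ contains a detour and fences it, then for every $i$ the points $p_{i-1}(x_{i-1})$ and $p_i(x_i)$ are secure in the triangle of step $i$.

*Proof:* The fence implies $|x'-x|\le w/2$. Take either of the two points. Its distance $y$ from the apex is at least $(y_i(x)-w)_+$. Its mirror point is at distance $|x_i-x_{i-1}|$ from the other point, which is in $P$. If the mirror point is not in $P$, it is therefore within $|x_i-x_{i-1}|$ of one end of its subedge. By the fence, it is within $w$ of the other end. Finally, $w|x_i-x_{i-1}|\le(\kappa_iy)^2/2$. ■

### D. Sparse families

Fix an integer $K\ge2$. A *scale* is a number $u=2^j$ with $j\in\mathbb Z$. Two steps are *$u$-close* if they have the same type and their radii differ by less than $u/32$. A *$u$-path* is a path of at most $K$ steps and width at most $4u$, lying in a channel of length at least $u/32$, no two of whose steps are $u$-close.

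A family of paths, each assigned a scale, is *sparse* if for every $u$ the members of scale $u$ are $u$-paths, and no step of one is $u$-close to a step of another. The next observation is the central estimate.

*Observation 5:* Suppose that $\Phi\le nK^{3/2}$. If every member of a sparse family has exactly $K$ steps or has angle at least 1, then the family has $O(nK)$ steps in all.

*Proof:* A member of scale $u$ satisfies
$$\sum_i\kappa_i^2(y_i-4u)_+^2\le16u^2. \tag{3}$$
By (1), each of its steps has $1/4\le y\le4u(1+1/\kappa)\le8u\ell$. The length of its channel gives $u/32\le\ell$. The radii of steps of one type and scale are $u/32$ apart. Consequently:

$(*)$ A corner is used at $O(\log2\ell)$ scales. At each scale it carries $O(1/\kappa)$ steps, of total angle $O(1)$.

An edge belongs to at most four corners, so by concavity
$$\sum_{\text{corners}}\log2\ell\le4n\log(2\Lambda/n)=O(n\log K). \tag{4}$$

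*Cheap steps.* Call a step of scale $u$ *cheap* if its length is at most $16u/\sqrt K$, or if it starts within $300K^{3/4}u$ of an end of its edge. A corner has $O(\ell/\sqrt K+K^{3/4})$ cheap steps at each scale. By $(*)$ and (4), the number of cheap steps is
$$O(\Phi/\sqrt K+nK^{3/4}\log K)=O(nK).$$
A step that is not cheap has $y>8u$. So (3) gives, within one member,
$$\sum_{\text{not cheap}}(\kappa y)^2\le64u^2. \tag{5}$$
Hence a member has at most $K/4$ steps that are not cheap. This accounts for the members with exactly $K$ steps.

*Runs.* Cut each remaining member into *runs*, ending a run as soon as its angle reaches 1. Cover any leftover steps by one more run, formed in the same way backward from the end. Every step lies in at most two runs. A run has angle less than 3, and removing one end step leaves angle less than 1. By Observation 3(a), at most two steps of a run start on any one edge.

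The runs in which at least half of the steps are cheap have $O(nK)$ steps in all. Call the other runs *hard*.

Consider a hard run of scale $u$ with $m$ steps. Its *class* is the power of two $M\le K$ with $M\le m<2M$. Call a step *typical* if it is not cheap and has length at most $16u/\sqrt M$. A typical step thus satisfies
$$16u/\sqrt K<\kappa y\le16u/\sqrt M. \tag{6}$$
By (5), the run has at least $M/4$ typical steps. They have at least $M/8$ different types.

By (3) and the Cauchy–Schwarz inequality, the run has length at most $4u\sqrt K+12u\le15u\sqrt K$. Its steps of radius greater than $60u\sqrt K$ therefore have $\sum\kappa\le1/4$, and so have total angle at most $1/2$. Let each of its other steps charge $4M\theta$ to its corner. These charges add up to at least $2M>m$. By $(*)$, a corner is charged $O(M)$ by all runs of a given scale and class $M$.

*Few scales charge one corner.* Fix a corner with apex $v$, a class $M$, and a number $u_0>0$. We claim that runs of class $M$ charge this corner at only $O(\log(2K/M))$ scales in $[u_0,K^{1/4}u_0]$.

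Choose one charging run for each such scale. All of these runs lie within distance $r=75K^{3/4}u_0$ of $v$. Let $E$ be the set of edges on which their typical steps start. Such a step starts more than $4r$ from both ends of its edge. Hence the edges of $E$ cut pairwise disjoint chords from the disk of radius $3r$ about $v$, and each chord passes within $r$ of $v$ but not through $v$.

On the side away from $v$, each chord cuts off a cap whose arc is at least $2\arccos(1/3)>2\pi/3$. Any two caps are nested or disjoint, and no three are pairwise disjoint. By Dilworth's theorem, the caps can be split into two chains under inclusion.

Each chord can be reached from $v$, inside the disk, by following an arm of the corner and then one of the chosen runs. This route must meet every chord with a larger cap in the same chain. The arm meets no chord, and the run meets edges only at its nodes, of which there are at most $2M$. Thus each chain has at most $2M$ members, and $|E|\le4M$.

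The typical steps of the chosen runs therefore have at most $16M$ types. Two of these steps of the same type have radii that exceed $4r$ and differ by at most $2r$, so their lengths agree within a factor of $3/2$. By (6), one type can be typical at only $O(\log(2K/M))$ of the scales. Each scale uses at least $M/8$ types, and the claim follows.

The scales used at a corner are covered by $O(1+\log(2\ell)/\log K)$ intervals of the form $[u_0,K^{1/4}u_0]$. For each interval the corner is charged $O(\sum_M M\log(2K/M))=O(K)$, the sum being over powers of two $M\le K$. By (4), the total charge is $O(nK)$. ■

### E. Spirals

A *spiral* is a two-way infinite periodic sequence of types, taken up to shift, whose least period $m$ is at most $K$, and in which some $5K$ consecutive terms are the itinerary of a channel.

For each spiral, fix a starting position modulo $m$. The $4K$ terms beginning there occur among those $5K$ terms, so they too are the itinerary of a channel. Call its interval $J$. In this channel $p_{i+m}(z)=p_i(z+\delta)$ for a constant $\delta$. The first $m$ steps of path $z$ form the *turn* at $z$, and we write $\omega(z)$ for its width.

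We use the theorem of Fine and Wilf [9] in the following form: two sequences with periods $m$ and $m'$ that agree on $m+m'$ consecutive terms are equal.

There are only $O(n)$ spirals. Indeed, by Observation 3(b), the $4K$-term itinerary of each occurs in one of $O(n)$ paths of $O(K)$ steps. Two occurrences in the same path that start at most $2K$ steps apart overlap in at least $2K$ terms, so they belong to the same spiral.

Divide $J$ into at most three closed intervals, called *parts*. The *inner part* is $A=\{z\in J:\omega(z)\le16|\delta|\}$, if this set is nonempty. The *outer parts* are the closures of the components of $J\setminus A$.

In each part choose a maximal set $Z$ for which the open intervals of radius $\omega(z)/32$ about the points $z\in Z$ are disjoint. By maximality, every $x$ in the part has some $z\in Z$ with $|x-z|<(\omega(x)+\omega(z))/32$. Since $\omega$ is 1-Lipschitz,
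$$\operatorname{dist}(x,Z)\le\omega(x)/15. \tag{7}$$

We claim that if $\Phi\le nK^{3/2}$, then
$$\sum m|Z|=O(nK), \tag{8}$$
where the sum is over all parts of all spirals.

In each part, at most two points of $Z$ have intervals that are not contained in the part. These points contribute $O(nK)$. For every other $z$, give the turn at $z$ the scale $u$ with $u\le\omega(z)<2u$. Turns have angle at least $\pi/2$ by Observation 3(a). So (8) follows from Observation 5 once we know that these turns form a sparse family.

The conditions on width and channel length are immediate. Suppose that step $i$ of the turn at $z$ is $u$-close to step $i'$ of the turn at $z'$, where both have scale $u$ but may come from different spirals. The second step is then step $i$ of an interior path $z''$ in the channel of the first spiral, with $|z''-z|<u/32$. By (U), paths $z'$ and $z''$ agree for the next $3K$ steps. By Fine and Wilf the spirals are the same, and $i=i'$ because $m$ is the least period. Then $z'=z''$ lies in the interval about $z$, so $z'=z$ and the two steps are one. This proves (8).

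### F. The teacher's strategy

*Theorem 1:* Every triangulation $\mathcal T$ of a convex polygon satisfies
$$N(\mathcal T)=O\big(n^{1/3}\Phi^{2/3}\big).$$
In particular, $N(\mathcal T)=O\big(n^{1/3}(\Lambda\log\Lambda)^{2/3}\big)$, where $\Lambda=L/h$.

*Proof:* Let $K=1+\lceil(\Phi/n)^{2/3}\rceil$. By Observations 1 and 2, it is enough to enlarge $P_0$, using only nodes of paths, to a set of $O(nK)$ points that are all secure. In the first stage we place $O(nK)$ points, all but $O(n)$ of them secure. In the second we repair each exception with $O(K)$ more points.

*First stage.* Let $P_1$ consist of $P_0$ and the following points.

1. Take the nodes of the paths of Observation 3(b), with $j=5K$.

2. Choose a maximal sparse family $\mathcal N$ of paths with exactly $K$ steps. By Observation 5 every such family has $O(n)$ members, so a maximal one exists. Prolong each member by $K$ steps and take its nodes.

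3. Consider a spiral with an inner part $A$, so that $\delta\ne0$. Take the $4K$-step paths $z\in J$ for which $z$ is a multiple of $\delta$ within $|\delta|$ of $A$, if there are any. They overlap to form a single path of $O(m|A|/|\delta|+K)$ steps. Prolong it by $K$ steps and take its nodes. By (7), $|A|/|\delta|=O(|Z|)$.

4. For each outer part $B$, take the nodes of the turns at the two ends of $B$. For $z\in B$, let $z^*$ be the point of $B$ nearest to $z-\delta$, and let $D(z)$ be the $m$-step detour from $z$ to $z^*$. Take the points of $D(z)$ for every $z\in Z$.

By (8), $|P_1|=O(nK)$.

We next check that $P_1$ fences $D(z)$ for every $z\in B$, whether or not $z\in Z$. Write $\omega=\omega(z)$, so that $|z^*-z|\le|\delta|\le\omega/16$. If the right end of $B$ is within $\omega/2$ of $z$, the turn there is a fence on the right. Otherwise $z+\omega/4\in B$, and its turn has width at most $5\omega/4$. By (7), some $z'\in Z$ is within $\omega/12$ of $z+\omega/4$. The parameters of $D(z')$ stay within $|\delta|$ of $z'$, and hence in $[z+\omega/16,\,z+\omega/2]$. So $D(z')$ is a fence on the right. The left side is symmetric.

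All nodes of the paths above, other than their ends, are secure in both of their triangles. By Observation 4, the same holds for the detours.

If $z^*=z-\delta$, then $D(z)$ ends at $p_m(z-\delta)=p_0(z)$, where it began, and this point is secure in both triangles too. We have $z^*\ne z-\delta$ only when $\delta\neq0$ and $z$ is within $|\delta|$ of an end of $B$. Points of $Z$ in $B$ are at least $|\delta|$ apart, so this happens $O(1)$ times in each part. Hence there are only $O(n)$ pairs $(p,T)$ with $p\in P_1$ not secure in $T$.

*Second stage.* For each such pair we add $O(K)$ points so that $p$ becomes secure in $T$ and every added point outside $P_1$ is secure in all of its triangles. Since security is never lost, this will finish the proof.

Take steps from $p$, beginning in $T$, as long as the current node is live in the next triangle. If this process stops before $5K$ steps, add the nodes obtained, and we are done. Otherwise the first $5K$ steps form an interior path $x$ of a channel with interval $I$. Let $w$ be the width of its first $K$ steps, and let $u$ be the scale with $u\le w<2u$.

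Call $x'\in I$ a *rail* if $|x'-x|\le w/2$ and $p_0(x'),\dots,p_K(x')\in P_1$. If there are rails $x'\le x\le x''$, then the $K$-step detour from $x$ to $x'$ is fenced and ends in $P_1$. By Observation 4, adding it makes the repair.

If an end of $I$ is within $w/2$ of $x$, the bank there is a rail, by item 1. Call a side of $x$ *open* if $I$ extends more than $w/2$ on that side. We may assume that some side is open, so $|I|>w/2$. There are two cases.

*Case 1: no two of the first $K$ steps of path $x$ are $u$-close.* On each open side, let $\hat x$ be the point at distance $w/4$ from $x$. The first $K$ steps of path $\hat x$ have width at most $5w/4<4u$, and no two of them are $u$-close. So they form a $u$-path.

By maximality, one of these steps is $u$-close to a step of a member of $\mathcal N$. The latter step belongs to an interior path $x'$ of our channel with $|x'-\hat x|<u/32$. By (U), the prolonged member contains the first $K$ steps of path $x'$. Thus each open side has a rail.

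*Case 2: two of the first $K$ steps are $u$-close.* By Observation 3(c), the itinerary has a period less than $K$, with a shift smaller than $u/32$. So it belongs to a spiral. The least period $m$ of the spiral divides that period, and hence $|\delta|<u/32$. After some number $j<m$ of steps, the itinerary reaches the starting position fixed for the spiral. We may therefore use the coordinate of $J$ on $I$, so that $I\subseteq J$.

Suppose that $x$ lies in the inner part. On each open side choose a multiple $x'$ of $\delta$ within $|\delta|$ of $x$. It is interior to $I$, and step $j+1$ of path $x'$ lies on the path of item 3. That path was prolonged by $K$ steps, so by (U) $x'$ is a rail.

Suppose instead that $x$ lies in an outer part $B$. Add the nodes of the first $j$ steps of path $x$, followed by $D(x)$. This detour is fenced. It ends either at its own first point or at the last node of the turn at an end of $B$, which is in $P_1$. In both situations Observation 4 completes the repair. ■

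A different choice of $K$ is better when $\Lambda$ is very large.

*Corollary 1.1:* $N(\mathcal T)=O(n^2\log(2\Lambda/n))$.

*Proof:* Run the construction with $K=n$. The inequality $\Phi\le nK^{3/2}$ was used only through Observation 5, to bound two sparse families. A path of $n$ steps has two nodes on one edge, so all members of both families now have angle at least $\pi/2$. By $(*)$ and the first inequality in (4), each family has $O(n\log(2\Lambda/n))$ members. The number of repairs obeys the same bound, and each member and each repair costs $O(n)$ points. ■

*Corollary 1.2:* $\mathcal T$ has a refinement into $O\big(\min\{n^{1/3}\Phi^{2/3},\ n^2\log(2\Lambda/n)\}\big)$ right triangles.

*Proof:* Bishop [2, Theorem 2.1 and Corollary 2.2] derives the following from [8]. Suppose that in each triangle $T$ the open disks having the subedges of $\partial T$ as diameters contain no point of $P\cap\partial T$, and no point of $T$ lies in three of them. Then $\mathcal T$ has a refinement into $O(n+|P|)$ right triangles.

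Our set $P$ satisfies the first condition by Observation 2. It satisfies the second because two of these disks can overlap only if they belong to opposite arms of one corner. ■

## V. A matching lower bound

*Theorem 2:* Let $K=2^k$ with $k\ge16$, and let $g\ge1$ be an integer. There is a triangulation $\mathcal T$ of a rectangle with $\Theta(gK)$ edges, each satisfying $\ell_e/h=O(K^{3/2}/k)$, such that $N(\mathcal T)=\Omega(gK^2)$. Every nonobtuse refinement of $\mathcal T$ also has $\Omega(gK^2)$ triangles.

*Proof:* Put
$$\gamma=\frac{k}{8K},\qquad R=\frac{\sqrt K}{\gamma},\qquad x_0=0,\qquad x_j=R(1+\gamma)^{j-K}\quad(1\le j\le K).$$
Then $R=8K^{3/2}/k\ge K$. Since $(1+\gamma)^K\le e^{k/8}\le2^{k/4}$, we have $\gamma x_j\ge2^{k/4}\ge k$ for $j\ge1$.

We triangulate the block $[0,R]\times[-k,K]$. Above the axis, join the origin to the points $(R,i)$ for $0\le i\le K$. This gives a fan of triangles $T_1,\dots,T_K$ and one further right triangle.

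Below the axis, for $0\le i\le k$, place vertices at the points $(x_j,-i)$ with $j$ divisible by $2^{k-i}$. For $i<k$, two consecutive vertices in row $i$ are the top corners of a rectangle of height 1 that has one extra vertex on its bottom side. Draw this rectangle and join the extra vertex to both top corners.

The block has $4K-2$ triangles. All altitudes are at least $1/\sqrt2$, and all edges have length at most $\sqrt2R$. Form $\mathcal T$ from a row of $g$ blocks, each the mirror image of the previous one.

We use only the following property of a finite set $S$: every point of a closed triangle of $\mathcal T$ has a nearest point of $S$ in that triangle. A set that teaches $\mathcal T$ has this property by continuity, since each example must lie in the face whose label it carries.

The vertex set of a nonobtuse refinement has the property too. On a side of a nonobtuse triangle, the distance to its three vertices is attained at an end of that side. The function $F$ from the proof of Observation 1, formed for the refinement, is therefore well defined and 1-Lipschitz, and so it equals the distance to the whole vertex set.

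Let $f$ denote distance to $S$, and consider one block. Fix $1\le j<K$ and put $r=x_j$. Let $a_i$ be the point at distance $r$ from the origin on the edge to $(R,i)$. The triangle on the bottom edge from $(x_j,-k)$ to $(x_{j+1},-k)$ contains a point of $S$. Hence
$$f(a_0)^2\le(\gamma r)^2+k^2\le2\gamma^2r^2 .$$

We show by induction that $f(a_i)^2\le2\gamma^2r^2+2ir^2/R^2$ for $0\le i\le K$. The right side is at most $4\gamma^2r^2$, because $K/R^2=\gamma^2$. Assume the bound for $i-1$, and let $\sigma\in S\cap T_i$ be a nearest point to $a_{i-1}$. Then
$$\big||\sigma|-r\big|\le f(a_{i-1})\le2\gamma r, \tag{9}$$
and in particular $|\sigma|\le2r$. The angle of $T_i$ at the origin is at most $1/R$. By the law of cosines,
$$f(a_i)^2\le|a_i-\sigma|^2\le(|\sigma|-r)^2+r|\sigma|/R^2\le f(a_{i-1})^2+2r^2/R^2 .$$
This completes the induction.

By (9), every $T_i$ contains a point of $S$ whose distance from the origin lies in $[(1-2\gamma)x_j,(1+2\gamma)x_j]$. Since $(1+\gamma)^5(1-2\gamma)>1+2\gamma$, these intervals are disjoint as $j$ runs over the multiples of 5. So each of the $gK$ fan triangles contains at least $\lfloor(K-1)/5\rfloor$ points of $S$. At most three of them are its vertices, and any other point lies in at most two triangles. Therefore $|S|=\Omega(gK^2)$. ■

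*Corollary 2.1:* Fix $\epsilon>0$, and let $n$ be large. Consider triangulations with at most $n$ edges.

(a) If $n^{1+\epsilon}\le\Lambda_0\le n^{5/2}/\log n$, the largest value of $N(\mathcal T)$ subject to $L/h\le\Lambda_0$ is $\Theta\big(n^{1/3}(\Lambda_0\log\Lambda_0)^{2/3}\big)$.

(b) If $n\le\Phi_0\le n^{5/2}$, the largest value of $N(\mathcal T)$ subject to $\Phi\le\Phi_0$ is $\Theta\big(n^{1/3}\Phi_0^{2/3}\big)$.

Both statements also hold for the size of a smallest nonobtuse refinement.

*Proof:* The upper bounds are Theorem 1 and Corollary 1.2. For the lower bounds, apply Theorem 2 with $g=\lfloor c_1n/K\rfloor$, where the constant $c_1$ is small enough that there are at most $n$ edges. When $K\le c_1n$, this gives the lower bound $\Omega(nK)$.

For (a), let $K$ be the largest power of two not exceeding $c_2(\Lambda_0\log\Lambda_0/n)^{2/3}$. Then $k=\Theta(\log\Lambda_0)$. If $c_2=c_2(\epsilon)$ is small enough, we have $K\le c_1n$, and $L/h=O(nK^{3/2}/k)$ is at most $\Lambda_0$.

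For (b), each edge contributes $O(K^{3/2})$ to $\Phi$, so we take the largest power of two not exceeding $c_2(\Phi_0/n)^{2/3}$. If this is below $2^{16}$, the claimed bound is $\Omega(n)$, and a row of $\Theta(n)$ unit squares cut by diagonals attains it. ■

## VI. Conclusion

We have shown that the cost of teaching a triangulation grows as the two-thirds power of $\Lambda\log\Lambda$ until it becomes quadratic in the number of edges. Table I compares these bounds with the earlier ones.

**TABLE I.** Examples needed in the worst case for a triangulation with $n$ edges and $L/h=\Lambda$.

| Range of $\Lambda$ | Earlier upper bound [1], [2] | Upper bound here | Lower bound |
|---|---|---|---|
| $n^{1+\epsilon}\le\Lambda\le n^{5/2}/\log n$ | $O(\Lambda)$ | $O(n^{1/3}(\Lambda\log\Lambda)^{2/3})$ | matching |
| for example, $\Lambda=n^2$ | $O(n^2)$ | $O(n^{5/3}\log^{2/3}n)$ | matching |
| for example, $\Lambda=n^{5/2}/\log n$ | $O(n^{5/2}/\log n)$ | $O(n^2)$ | matching |
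| $\Lambda\ge n^{5/2}$ | $O(n^{5/2})$ | $O(n^2\log\Lambda)$ | $\Omega(n^2)$ |

Our bounds improve on both earlier ones whenever $\Lambda/(n\log^2n)\to\infty$ and $\log\Lambda=o(\sqrt n)$. Below this range the bound of [1] may be smaller, and above it the bound of [2] may be smaller.

In terms of $\Phi$, Theorem 1 is optimal all the way down to linear size. In terms of $\Lambda$ alone, the construction of Theorem 2 suggests that $\log\Lambda$ can be replaced by $\log(2\Lambda/n)$, which would matter only when $\Lambda=n^{1+o(1)}$. We have not proved this. It would also be interesting to find the right exponent for simplicial decompositions in three or more dimensions.

## References

[1] S. Salzberg, A. Delcher, D. Heath, and S. Kasif, "Best-case results for nearest-neighbor learning", *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 17, no. 6, pp. 599–608, 1995.

[2] C. J. Bishop, "Nonobtuse triangulations of PSLGs", *Discrete & Computational Geometry*, vol. 56, pp. 43–92, 2016. Statement numbers refer to arXiv:2007.10041.

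[3] D. Heath and S. Kasif, "The complexity of finding minimal Voronoi covers with applications to machine learning", *Computational Geometry: Theory and Applications*, vol. 3, pp. 289–305, 1993.

[4] G. Aloupis, H. Pérez-Rosés, G. Pineda-Villavicencio, P. Taslakian, and D. Trinchet-Almaguer, "Fitting Voronoi diagrams to planar tesselations", arXiv:1308.5550, 2013.

[5] H. Edelsbrunner and T. S. Tan, "An upper bound for conforming Delaunay triangulations", *Discrete & Computational Geometry*, vol. 10, pp. 197–213, 1993.

[6] S. A. Mitchell, "Refining a triangulation of a planar straight-line graph to eliminate large angles", in *Proc. 34th IEEE Symposium on Foundations of Computer Science*, 1993, pp. 583–591.

[7] T. S. Tan, "An optimal bound for high-quality conforming triangulations", *Discrete & Computational Geometry*, vol. 15, pp. 169–193, 1996.

[8] M. Bern, S. Mitchell, and J. Ruppert, "Linear-size nonobtuse triangulation of polygons", in *Proc. 10th ACM Symposium on Computational Geometry*, 1994, pp. 221–230.

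[9] N. J. Fine and H. S. Wilf, "Uniqueness theorems for periodic functions", *Proceedings of the American Mathematical Society*, vol. 16, pp. 109–114, 1965.
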